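# Ordinal Potentials from Row Sums: A Short Proof that Hyperbolic Elo Preserves Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Vadori and Savani proved that a game without ties is transitive exactly when it has a weak separable ordinal potential, and that the Elo rating of a suitably transformed game is such a potential. We give a short proof of this theorem, including its explicit constants. Their argument linearizes the Elo equations and controls the error. Ours uses the monotonicity of these equations, which goes back to Zermelo, and one count of wins and losses. Their smallness hypothesis and auxiliary parameter disappear, and the condition that remains is sharp. We also give a short proof of their decomposition of cyclic games into cyclic disks.

## 1 INTRODUCTION

An Elo rating [3] describes each player by one number and predicts a match from the difference of two such numbers. The predicted relation "beats" is therefore transitive. When the true relation is also transitive, one may hope that the two agree. Bertrand, Czarnecki and Gidel [2] showed that they need not.

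Vadori and Savani [9] restored the agreement by applying $\varphi_\beta(x)=\frac1\beta\tanh(\beta x)$ to the payoffs before computing the ratings. Their main result ([9, Theorem 2], with the constants of [9, Theorem 1]) characterizes transitive games by the existence of a potential, and identifies this *hyperbolic Elo rating* as one. Existence alone is elementary, since a finite total order is represented by the number of players that each player beats. The substance of the theorem is the statement about Elo.

The only earlier proof of that statement known to us is the one in [9]. It replaces $\tanh$ by its linear part in the Elo equations and bounds differences of row sums by a case analysis. It then bounds the spread of the ratings in order to control a cubic remainder. Finally, it absorbs that remainder by making all payoffs small, at a scale set by the root of a transcendental equation.

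An older line of work makes the approximation unnecessary. Zermelo [10] and Ford [4] observed that, in a round robin, maximum likelihood ratings order the players as their total scores do. Szczecinski [7] extends this to ordinal outcomes and home advantage. Tang, Wang and Jin [8] use the same principle to show that Elo recovers the true order under *strong* stochastic transitivity. They note that it gives no such guarantee under the weak form of transitivity, which is the one considered here.

**Outline of the paper.** Section 2 states the results on transitive games and recovers those of [9] with their original constants. Section 3 treats cyclic games and is independent of those results. The proofs are in Appendix A and take no result from the literature. The proof of the main theorem consists of A.1 and A.2.

**Our contributions.** *A proof without approximation.* We prove the main theorem of [9] by comparing two row sums. Both ingredients have precedents: the monotonicity is that of [4, 10], and the row-sum inequality occurs within the proof in [9], although we obtain it without cases. Our observation is that these two facts suffice, so that the expansion, the bound on the ratings and the absorption step can all be removed. *A sharp condition.* The shorter argument gives the best possible hypothesis in terms of the number of players and the extreme winning margins. *Cyclic games.* We replace the iterated trigonometric construction behind [9, Theorem 3] by a single linear perturbation.

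## 2 HYPERBOLIC ELO RATING: FROM ROW SUMS TO POTENTIAL GAMES

**Notations.** Scalar functions act on matrices entry by entry. We put $\sigma(x)=1/(1+e^{-x})$ and, for $\beta>0$, $\varphi_\beta(x)=\frac1\beta\tanh(\beta x)$. As in [9], $\varphi_\beta^{-1}(x)$ means $\frac1\beta\operatorname{arctanh}(\beta x)$ if $|x|<\varphi_\beta(1)$, and $\operatorname{sign}(x)$ otherwise. We write $P\sim Q$ when corresponding entries of $P$ and $Q$ have equal signs.

**Setup and definitions.** A *game* on $n\ge2$ players is a nonzero antisymmetric $n\times n$ matrix $P$ with entries in $[-1,1]$. Player $i$ wins a match against $j$ with probability $\widetilde P_{ij}=(1+P_{ij})/2$. If $P_{ij}>0$, we say that $i$ *beats* $j$ and write $i\to j$. The extreme winning margins and the row sums are

$$
m:=\min_{P_{ij}>0}P_{ij},\qquad M:=\max_{i,j}P_{ij},\qquad s_i:=\sum_{k=1}^nP_{ik}.
$$

**Definition 1. (Transitive, regular, ranked)** A game $P$ is *transitive* if $i\to j\to k$ implies $i\to k$. It is *regular* if no off-diagonal entry vanishes. A vector $\Phi$ *ranks* $P$ if $i\to j$ implies $\Phi_i>\Phi_j$.

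In a regular game, one of any two distinct players beats the other. Hence $\Phi$ ranks a regular game exactly when

$$
P_{ij}>0\iff\Phi_i>\Phi_j\qquad\text{for all }i,j. \tag{1}
$$

**Definition 2. (Elo rating [1, 9])** An Elo rating $\varepsilon^P$ is a minimizer over $\mathbb R^n$ of the cross-entropy

$$
L(\varepsilon)=-\sum_{i,k}\Big[\widetilde P_{ik}\ln\sigma(\varepsilon_i-\varepsilon_k)+(1-\widetilde P_{ik})\ln\big(1-\sigma(\varepsilon_i-\varepsilon_k)\big)\Big].
$$

The associated Elo game has entries $\operatorname{Elo}(P)_{ij}=2\sigma(\varepsilon_i^P-\varepsilon_j^P)-1$.

A minimizer exists whenever $M<1$, as we check in A.1. Our statements hold for every minimizer.

**Theorem 1. (Comparable margins preserve transitivity)** *Let $P$ be a transitive game.*

*(a) If $M<1$, then $\varepsilon^P$ ranks $P$ provided*

$$
(n-2)M<n\,m. \tag{2}
$$

*(b) If $\beta>0$, then $\varepsilon^{\varphi_\beta(P)}$ ranks $P$ provided*

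$$
(n-2)\tanh(\beta M)<n\tanh(\beta m). \tag{3}
$$

*Condition (3) holds whenever $\beta\ge\frac{\ln(n-1)}{2m}$. Once it holds for one value of $\beta$, it holds for all larger values.*

*If $P$ is also regular, then $P\sim\operatorname{Elo}(P)$ in case (a), and in case (b)*

$$
P\sim\varphi_\beta(P)\sim\operatorname{Elo}(\varphi_\beta(P))\sim\varphi_\beta^{-1}\big(\operatorname{Elo}(\varphi_\beta(P))\big). \tag{4}
$$

The reason is that Elo orders players by their row sums. In a transitive game, a player who beats another has at least one more win and at least one fewer loss. Condition (2) ensures that unequal margins cannot cancel this advantage, and $\varphi_\beta$ makes the margins nearly equal.

Theorem 1 contains the quantitative statement of Vadori and Savani.

**Corollary 1.1. (The constants of [9, Theorem 1])** *Let $P$ be regular and transitive, let $0<\alpha<\frac2{n(n-1)}$, and let $x_\alpha$ be the positive root of $2\operatorname{arctanh}^3(x)=3\alpha x$. Put $c_\alpha=\frac n{n-2+n(n-1)\alpha}$.*

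*(a) If $M<\frac{x_\alpha}{n-1}$ and $\frac Mm<c_\alpha$, then $P\sim\operatorname{Elo}(P)$.*

*(b) Let $\beta_\alpha>0$ satisfy $\frac{\tanh(\beta_\alpha M)}{\tanh(\beta_\alpha m)}\le c_\alpha$. One such value is $\beta_\alpha=\frac1m\operatorname{arctanh}(1/c_\alpha)$. Then (3) and (4) hold for all $\beta\ge\beta_\alpha$, and in particular for all $\beta>\max\big(\frac{n-1}{x_\alpha},\beta_\alpha\big)$.*

We now turn to potentials. The following notion weakens the ordinal potentials of Monderer and Shapley [6] by testing only deviations from the diagonal.

**Definition 3. (Weak separable ordinal potential game [9])** A game $P$ is a *weak separable ordinal potential game* if some matrix of the form $\widetilde\Phi_{ij}=a_i+b_j$ satisfies, for all $i,j$,

$$
P_{ij}>P_{jj}\iff\widetilde\Phi_{ij}>\widetilde\Phi_{jj}\iff\widetilde\Phi_{ji}>\widetilde\Phi_{jj}.
$$

**Theorem 2. (Transitive games are potential games [9, Theorem 2])** *For a regular game $P$, the following are equivalent:*

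1. *$P$ is transitive.*
2. *Some vector $\Phi$ satisfies (1).*
3. *$P$ is a weak separable ordinal potential game.*

*When they hold, one may take $\Phi=\varepsilon^{\varphi_\beta(P)}$ for any $\beta>0$ satisfying (3). This includes every $\beta$ allowed in [9].*

The conditions of Theorem 1 cannot be relaxed without knowing more about $P$ than $n$, $m$ and $M$.

**Proposition 1. (The conditions are sharp)** *For all $n\ge3$ and $0<m\le M\le1$, there is a regular transitive game $P$ with extreme margins $m$ and $M$ that has the following properties. For each $\beta>0$, the rating $\varepsilon^{\varphi_\beta(P)}$ ranks $P$ only if (3) holds. When $M<1$, the rating $\varepsilon^P$ ranks $P$ only if (2) holds.*

## 3 DECOMPOSING A CYCLIC GAME

By Theorem 2, a regular transitive game has the signs of the matrix $(\Phi_i-\Phi_j)_{i,j}$, which has rank two. The remaining theorem of [9] describes cyclic games by sums of matrices of rank two.

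**Definition 4. (Cycles and disks [2, 9])** Let $\mathcal O$ be a directed cycle through all $n\ge3$ players. An antisymmetric matrix $A$ *admits* $\mathcal O$ if $A_{ij}>0$ for each arc $(i,j)$ of $\mathcal O$. It is *cyclic* if it admits some such cycle. A *disk* is a matrix $\operatorname{Disk}(u,v)=uv^T-vu^T$ with $u,v\in\mathbb R^n$.

**Theorem 3. (Cyclic disks suffice [9, Theorem 3])** *A regular game $P$ admits $\mathcal O$ if and only if $P\sim D_1+\dots+D_K$ for some disks $D_1,\dots,D_K$ that all admit $\mathcal O$. One may take $K=n-1$.*

The idea is that the matches of a single player already form a disk, and an arbitrarily small perturbation makes this disk admit $\mathcal O$. For $n\ge5$, the value $n-1$ is below the general bound $2n-5$ of [9, Corollary 3.1]. That corollary also states bounds for $n\le4$ and for special games, which we do not treat.

## 4 CONCLUSION AND FUTURE RESEARCH

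Hyperbolic Elo preserves transitivity because $\tanh$ equalizes the winning margins. The shrinking of the payoffs by the factor $1/\beta$, which the proof in [9] needs, plays no part in ordering the players.

Our argument uses the fact that Definition 2 gives all pairs the same weight. Under other schedules Elo can order players differently [7, 8]. It would be useful to find the sharp analogue of (2) for nearly uniform schedules. We have not addressed Conjecture 1 of [9], on attaining the sign-rank with cyclic disks.

## A PROOFS AND TECHNICAL COMMENTS

The two remarks below are not used in the proofs.

**Remark 1. (Size of $\beta$)** Since $\operatorname{arctanh}x>x$ on $(0,1)$, we have $x_\alpha^2<\frac{3\alpha}2<\frac3{n(n-1)}$. The requirement $\beta>(n-1)/x_\alpha$ of [9] therefore forces $\beta>(n-1)^2/\sqrt3$. Theorem 1 removes this requirement. Its threshold $\frac{\ln(n-1)}{2m}$ is the limit of the explicit $\beta_\alpha$ as $\alpha\to0$, and grows only logarithmically in $n$ for fixed $m$.

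**Remark 2. (Games that are not transitive)** For a given win $i\to j$, the proof in A.1 uses transitivity only through two facts: $j\to k$ implies $i\to k$, and $k\to i$ implies $k\to j$. In a regular game this is the covering relation of [5], and it holds exactly when $i\to j$ lies on no cycle of length three. Thus, under (3), hyperbolic Elo orders all such pairs correctly in any regular game.

### A.1 Proof of Theorem 1 and Corollary 1.1

**Elo orders players by row sums.** Let $P$ be any game with $M<1$, and write $d_{ik}=(\varepsilon_i-\varepsilon_k)/2$. Since $\sigma(\pm2d)=e^{\pm d}/(2\cosh d)$ and $2\cosh d\ge e^{|d|}$,

$$
L(\varepsilon)=\sum_{i,k}\big[\ln(2\cosh d_{ik})-P_{ik}d_{ik}\big]\ \ge\ (1-M)\sum_{i,k}|d_{ik}|.
$$

The function $L$ depends only on differences of ratings, and it tends to infinity at infinity on the hyperplane $\varepsilon_1=0$. Hence it has a minimizer $\varepsilon$. Antisymmetry gives $\partial L/\partial\varepsilon_i=\sum_k(\tanh d_{ik}-P_{ik})$, so every minimizer satisfies

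$$
s_i=F(\varepsilon_i)\quad\text{for all }i,\qquad\text{where }F(t):=\sum_{k=1}^n\tanh\frac{t-\varepsilon_k}2.
$$

The function $F$ is strictly increasing and is the same for all players. This gives the observation of Zermelo and Ford:

$$
\varepsilon_i>\varepsilon_j\iff s_i>s_j. \tag{5}
$$

**Part (a).** Let $i\to j$, and suppose that $i$ beats $w$ players and is beaten by $\ell$ players. By transitivity, $i$ beats everyone whom $j$ beats, as well as $j$. So $j$ has at most $w-1$ wins. Likewise, $j$ is beaten by everyone who beats $i$, as well as by $i$. So $j$ has at least $\ell+1$ losses. Therefore

$$
s_i\ge wm-\ell M,\qquad s_j\le(w-1)M-(\ell+1)m.
$$

Subtracting, and using $w+\ell\le n-1$ and (2), we get

$$
s_i-s_j\ \ge\ M+m-(w+\ell)(M-m)\ \ge\ nm-(n-2)M\ >\ 0.
$$

By (5), $\varepsilon_i>\varepsilon_j$.

**Part (b).** The function $\varphi_\beta$ is odd and strictly increasing, and $\varphi_\beta(1)<1$. So $\varphi_\beta(P)$ is a game with the same signs as $P$, whose extreme margins are $\varphi_\beta(m)$ and $\varphi_\beta(M)<1$. For this game, condition (2) is exactly (3), and part (a) applies.

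If $n=2$, condition (3) always holds. If $n\ge3$ and $\beta m\ge\frac12\ln(n-1)=\operatorname{arctanh}\frac{n-2}n$, then

$$
n\tanh(\beta m)\ge n-2>(n-2)\tanh(\beta M).
$$

Moreover, $\partial_\beta\ln\tanh(\beta x)=2x/\sinh(2\beta x)$ decreases in $x>0$, because $\sinh(t)/t$ increases for $t>0$. Hence $\tanh(\beta M)/\tanh(\beta m)$ is nonincreasing in $\beta$, and (3) persists as $\beta$ grows.

For regular $P$, the statements about signs follow from (1), since $2\sigma-1$ and $\varphi_\beta^{-1}$ preserve signs. ∎

**Corollary 1.1.** We have $(n-2)c_\alpha<n$. Also $x_\alpha<1$, because $x_\alpha$ lies in the domain of $\operatorname{arctanh}$. So the hypotheses in (a) imply $M<1$ and (2). The hypothesis in (b) implies (3) at $\beta_\alpha$, and hence at every $\beta\ge\beta_\alpha$. The explicit $\beta_\alpha$ is well defined because $c_\alpha>1$. It satisfies the hypothesis because $\tanh(\beta_\alpha m)=1/c_\alpha$ and $\tanh(\beta_\alpha M)<1$. ∎

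### A.2 Proof of Theorem 2

Since $P_{jj}=0$, the condition in Definition 3 reads

$$
P_{ij}>0\iff a_i>a_j\iff b_i>b_j.
$$

Statements 2 and 3 are therefore equivalent: take $a=b=\Phi$ in one direction and $\Phi=a$ in the other. Statement 2 implies statement 1 because the order on $\mathbb R$ is transitive.

If $P$ is transitive, then by Theorem 1(b) there are values of $\beta$ satisfying (3), and for each of them $\varepsilon^{\varphi_\beta(P)}$ ranks $P$. By regularity, this vector satisfies (1). The values of $\beta$ allowed in [9] satisfy (3) by Corollary 1.1(b). ∎

### A.3 Proof of Proposition 1

Put $P_{1k}=m$ for $k\ge2$ and $P_{jk}=M$ for $2\le j<k$, and extend by antisymmetry. This game is regular and transitive, with $1\to2$ and

$$
s_1-s_2=(n-1)m-\big((n-2)M-m\big)=nm-(n-2)M.
$$

If $M<1$ and $\varepsilon^P$ ranks $P$, then this quantity is positive by (5), which is (2). The game $\varphi_\beta(P)$ has the same form, with margins $\varphi_\beta(m)$ and $\varphi_\beta(M)<1$. The same argument applied to it gives (3). ∎

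### A.4 Proof of Theorem 3

Direction "$\Leftarrow$". A sum of matrices that are positive on the arcs of $\mathcal O$ is positive on those arcs. So is any matrix with the same signs.

Direction "$\Rightarrow$". Label the players modulo $n$ so that the arcs of $\mathcal O$ are the pairs $(i,i+1)$. Fix a player $p$, let $e_p$ be the $p$-th coordinate vector, and put $v_i=P_{pi}$. Then $\operatorname{Disk}(e_p,v)$ agrees with $P$ in row $p$ and column $p$, and vanishes elsewhere.

By regularity, $v_i\ne0$ for $i\ne p$. We can therefore set $x_p=x_{p+1}=0$ and determine the other coordinates of a vector $x$ successively from

$$
x_iv_{i+1}-v_ix_{i+1}=1,\qquad i=p+1,\dots,p+n-2.
$$

Thus $\operatorname{Disk}(x,v)$ equals $1$ on every arc of $\mathcal O$ that avoids $p$. It vanishes in row $p$ and column $p$, because $x_p=v_p=0$. Consequently, the disk

$$
D_p(\delta):=\operatorname{Disk}(e_p+\delta x,\,v)=\operatorname{Disk}(e_p,v)+\delta\operatorname{Disk}(x,v)
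$$

agrees with $P$ on the two arcs at $p$ and equals $\delta$ on the other arcs. So it admits $\mathcal O$ for every $\delta>0$.

Every pair of distinct players meets $\{1,\dots,n-1\}$. Hence each off-diagonal entry $(i,j)$ of $\sum_{p=1}^{n-1}D_p(0)$ equals $P_{ij}$ or $2P_{ij}$, and in particular is nonzero. By continuity, $\sum_{p=1}^{n-1}D_p(\delta)\sim P$ for all sufficiently small $\delta>0$. ∎
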